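# EXACT ALMOST SURE RATES IN STOCHASTIC OPTIMIZATION FROM CENSORED DATA

Claude

*Autonomous unpublished manuscript*

A stochastic optimization problem is solved from $N$ right-censored observations. The decision set is compact, and the cost is jointly uniformly continuous and Lipschitz in the random variable. The lifetime and censoring distributions $F,G$ are continuous with $\overline G\ge a\overline F^{\,b}$. The tails of $F$ are either $O(t^{-\alpha})$ with $\alpha>1$, or exponential, in which case we take $b\le1$. For each such class we find the best worst-case almost sure rate for estimating the optimal value, including its logarithmic factors. It is attained by the product-limit estimate stopped at the $\lceil\ln\ln N\rceil$-th largest observation. For polynomial tails its exponent is $\min\{1/2,(1-1/\alpha)/(1+b)\}$. The true excess cost of the computed decision has the exponent $\min\{1/2,1/(1+b+1/\alpha)\}$, which is also best possible and is strictly larger when $\alpha(1-b)<2$.

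*Keywords:* stochastic optimization, censored data, product-limit estimate, almost sure rate, lower bound

*Classification:* 62N02, 62G20, 90C15

## 1. INTRODUCTION

Consider the problem
$$\phi^*(F)=\min_{v\in V}\phi_F(v),\qquad \phi_F(v)=E_F\varphi(Y,v),\tag{1}$$
in which the distribution function $F$ of $Y$ must be estimated. For complete data, rates based on the Wasserstein distance were obtained by Kaňková [10] and by Kaňková and Houda [11].

Volf [16] treated data censored by an independent variable with distribution function $G$. For a Lipschitz, uniformly continuous cost, compact $V$, and $\overline G\ge a\overline F^{\,b}$ with $b\le1$, he proved that a truncated product-limit estimate (PLE) gives the optimal value with error $o(N^{-\beta})$ almost surely. Here $\beta<1/(2+b)$ for exponential tails, and $\beta<(1-1/\alpha)/(2+b)$ for Pareto tails of index $\alpha>1$. For the true cost of the computed decision he obtained convergence along a subsequence and left the rate open.

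Sharper results on the PLE itself are available. Chen and Lo [2] studied uniform rates on the whole line, while Csörgő [3] and Giné and Guillou [7] obtained laws of the iterated logarithm up to large order statistics. Soltane, Meraghni and Necir [12] estimated a heavy-tailed mean under regular variation. Ausset, Clémençon and Portier [1] bounded the excess risk for bounded VC-type classes, on a domain where the censoring survival function stays away from zero. To our knowledge, the best attainable rates in Volf's setting have not been identified.

We keep his assumptions on the cost, replace his density bounds by tail bounds, and allow every $b>0$ for polynomial tails. Put $\ell_N=\ln\ln N$ and $\varepsilon_N=\ell_N/N$. The error of the optimal value is almost surely $O(r_N)$, where
$$r_N=\begin{cases}
\varepsilon_N^{1/2}&\text{exponential tails, }b<1,\\
\varepsilon_N^{1/2}\ln N&\text{exponential tails, }b=1,\\
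\varepsilon_N^{1/2}&\text{polynomial tails, }\alpha(1-b)>2,\\
(\varepsilon_N\ln N)^{1/2}&\text{polynomial tails, }\alpha(1-b)=2,\\
\varepsilon_N^{(1-1/\alpha)/(1+b)}&\text{polynomial tails, }\alpha(1-b)<2.
\end{cases}\tag{2}$$
Our estimate uses no knowledge of the parameters. In none of the five cases can any estimator achieve $o(r_N)$ throughout the class.

The decision can be more accurate than the estimated value. For polynomial tails let $\gamma=1/(1+b+1/\alpha)$. The true excess cost is almost surely $o(q_N)$, where
$$q_N=\begin{cases}\varepsilon_N^{1/2}&\gamma>1/2,\\ N^{-1/2}\ln N&\gamma=1/2,\\ N^{-\gamma}&\gamma<1/2.\end{cases}\tag{3}$$
The exponent is optimal over the class of problems considered. For $\gamma<1/2$, even the symbol $o(N^{-\gamma})$ cannot be sharpened.

Section 2 introduces the estimate, and Section 3 contains bounds for its integrals and a testing lemma. The main theorems are in Section 4. Section 5 shows that the usual PLE can miss the rate (2).

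## 2. RANDOM CENSORING AND THE STOPPED PRODUCT-LIMIT ESTIMATE

Let $Y,Z$ be independent real variables with continuous distribution functions $F,G$. We observe independent copies $(X_i,\delta_i)$ of $X=\min(Y,Z)$ and $\delta=1[Y\le Z]$. Write
$$S=\overline F=1-F,\quad H=S\overline G,\quad \Lambda=-\ln S,\quad U(t)=P(X\le t,\delta=1).$$
Then $dU=\overline G\,dF=H\,d\Lambda\le-dH$. Let $U_N$ be the empirical version of $U$, and let $H_N(t)=N^{-1}\#\{i:X_i\ge t\}$. The PLE is
$$S_N(t)=1-F_N(t)=\prod_{X_i\le t}\Big(1-\frac{\delta_i}{NH_N(X_i)}\Big).$$
With $w=S/H$ and $w_N(t)=S_N(t-)/H_N(t)$, we have $dF=w\,dU$ and $dF_N=w_N\,dU_N$.

For $N\ge16$, let $T_N$ be the $\lceil\ell_N\rceil$-th largest observation. The *stopped PLE* is
$$\widehat S_N(t)=1-\widehat F_N(t)=S_N(t)\,1[t<T_N].$$
Discarding extremes on the $\ln\ln N$ scale is familiar from the theory of trimmed sums [9].

Throughout, $m$ is the power of two with $m/2<N\le m$, and $\varepsilon=\varepsilon_m\asymp\varepsilon_N$. The letters $K,c$ denote positive nonrandom constants that may change from line to line. "Eventually" means almost surely for all large $N$.

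The following standard tool is applied only to classes having a countable subclass with the same supremum.

**Lemma 1.** For each $m$, let $O(\ln m)$ classes of functions $g(X,\delta)$ be given. Suppose that each has an envelope $\bar g\le M$ with $E\bar g^2\le\sigma^2$, where $M,\sigma$ may depend on the class. Put $\Sigma_n=\sup_g|\sum_{i\le n}(g(X_i,\delta_i)-Eg)|$. Then eventually, for all these classes and an absolute constant $K$,
$$\Sigma_N/N\le K\big(E\Sigma_m/m+\sigma\sqrt\varepsilon+M\varepsilon\big).$$

*Proof.* Following Yurinskii, reveal the observations one at a time. The $i$-th martingale difference of $\Sigma_m$ is bounded by $\bar g(X_i,\delta_i)+E\bar g$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$Ee^{\lambda(\Sigma_m-E\Sigma_m)}\le e^{4m\sigma^2\lambda^2},\qquad 0<\lambda\le1/(2M).$$
The sequence $\Sigma_n$ is a submartingale. Doob's inequality with $\lambda=\min\{\sqrt{x/(4m\sigma^2)},1/(2M)\}$ gives
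$$P\Big(\max_{n\le m}\Sigma_n>E\Sigma_m+4\sigma\sqrt{mx}+4Mx\Big)\le e^{-x}.$$
Take $x=3\ell_m$. The total probability over the classes is $O(\ln^{-2}m)$, which is summable over powers of two. □

The next bounds are of the type found in [3, 7]. We prove the form needed here, which holds for arbitrary continuous $F,G$.

**Proposition 1.** Choose $t_N$ with $H(t_N)=K_1\varepsilon$, where $K_1$ is a large constant. Eventually the following statements hold.

(a) We have $t_N<T_N$ and $H(T_N)\ge c\varepsilon$. On $(-\infty,t_N]$ we have $1/2\le H_N/H\le3/2$ and
$$|\ln(S_N/S)|+|w_N/w-1|+|w/w_N-1|\le K\sqrt{\varepsilon/H}.$$

(b) On the whole line, $|\widehat S_N-S|\le KS\min\{1,\sqrt{\varepsilon/H}\}$, the minimum being $1$ where $H=0$.

(c) If $H(0)>0$, then $|\widehat F_N-F|\le K(\sqrt{\varepsilon F}+\varepsilon)$ on $(-\infty,0]$.

*Proof.* For each $0\le i\le\log_2m$, apply Lemma 1 to two classes:

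- the indicators of $\{X\in I\}$ and $\{X\in I,\delta=1\}$, for intervals $I\subset\{H\le2^{-i}\}$;
- the indicators of $\{X\in I,\delta=1\}$, for intervals $I\subset\{F\le2^{-i}\}$.

We can take $M=1$ and $\sigma^2=2^{-i}$. The VC dimensions are bounded, so $E\Sigma_m\le K\sigma\sqrt m$ by the maximal inequality [15, Theorem 2.14.1]. Hence, with $\nu=U_N-U$, eventually
$$|H_N-H|\le K(\sqrt{\varepsilon H}+\varepsilon),\qquad
|\nu(I)|\le K\Big(\sqrt{\varepsilon\min\{\sup\nolimits_IH,\sup\nolimits_IF\}}+\varepsilon\Big)\tag{4}$$
for all intervals $I$. For large $K_1$ this gives the bounds on $H_N/H$. It also gives $NH_N(t_N)>\lceil\ell_N\rceil$, so $t_N<T_N$.

If $H(T_N)<c\varepsilon$ for some $N\in(m/2,m]$, then at least $k=\lceil\ell_m/2\rceil$ of the uniform variables $H(X_1),\dots,H(X_m)$ are below $c\varepsilon$. This has probability at most $(ec\ell_m/k)^k\le\ln^{-2}m$ for small $c$. Thus $H(T_N)\ge c\varepsilon$ eventually.

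Let $t\le t_N$ and $\Lambda_N(t)=\int_{-\infty}^tdU_N/H_N$. By Fubini's theorem,
$$\Lambda_N(t)-\Lambda(t)=\int_0^{1/H_N(t)}\nu\{s\le t:H_N(s)<1/z\}\,dz+\int_{-\infty}^t\frac{H-H_N}{H_NH}\,dU.\tag{5}$$
The set in the first integral is an interval on which $H<2/z$. By (4), that integral is at most $K\sqrt{\varepsilon/H(t)}$ in absolute value. The second is bounded by $K\sqrt\varepsilon\int_{-\infty}^tH^{-3/2}(-dH)\le K\sqrt{\varepsilon/H(t)}$. Moreover,
$$0\le-\ln S_N(t)-\Lambda_N(t)\le\sum_{n\ge NH_N(t)}n^{-2}\le K\varepsilon/H(t).\tag{6}$$
These estimates bound $\ln(S_N/S)$, and also its left limits. Together with (4) they prove (a), and (b) for $t\le t_N$.

For $t_N<t<T_N$, monotonicity of $\overline G$ gives $S(t)/S(t_N)\ge H(t)/H(t_N)\ge c$. Therefore $\widehat S_N(t)\le S_N(t_N)\le KS(t)$. For $t\ge T_N$ we have $\widehat S_N(t)=0$. This proves (b).

For $t\le0$, both $H$ and $H_N$ are bounded below and $U\le F$. Using the bound involving $F$ in (4), formulas (5) and (6) give (c). □

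## 3. PRELIMINARY RESULTS

From now on we assume the censoring condition

**(C)** $\overline G\ge aS^b$ on $\mathbb R$, for some $a\in(0,1]$ and $b>0$,

and one of the tail conditions

**(P)** $F(-t)+S(t)\le Ct^{-\alpha}$ for $t>0$, where $\alpha>1$;

**(E)** $F(-t)+S(t)\le Ce^{-Dt}$ for $t>0$, where $D>0$, and $b\le1$.

In [16], condition (C) is imposed on a half-line $[\tau,\infty)$. If it is not void there, that is, if $S(\tau)>0$, it extends to $\mathbb R$ with a smaller $a$. The density bounds of [16] imply (P) and (E), respectively.

In this section we place the origin at the smallest median of $F$, which changes only $C$. Put $J_i=\{t:2^{-i-1}<S(t)\le2^{-i}\}$, so that $J_0=(-\infty,0)$. Then
$$H\ge c2^{-i(1+b)},\quad w\le K2^{ib}\quad\text{on }J_i,\tag{7}$$
and (P) gives $J_i\subset[0,K2^{i/\alpha}]$ for $i\ge1$.

**Proposition 2.** Except in the case (P) with $\alpha(1-b)=2$, almost surely
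$$\int_{\mathbb R}|\widehat F_N-F|\,dt=O(r_N).$$

*Proof.* Assume (P) and put $y_N=(N\ln^2N)^{1/\alpha}$. By the Borel–Cantelli lemma, eventually $\min_{i\le N}Y_i\ge-y_N$, so $\widehat F_N$ vanishes below $-y_N$. Proposition 1(c) gives
$$\int_{-\infty}^0|\widehat F_N-F|\,dt\le K\Big(\sqrt\varepsilon\int_{-y_N}^0\sqrt F\,dt+\varepsilon y_N+y_N^{1-\alpha}\Big).\tag{8}$$
This is $O(\sqrt\varepsilon)$ if $\alpha>2$. If $\alpha\le2$, it is at most $N^{-1+1/\alpha+o(1)}$, which is $o(r_N)$ because $b>0$.

Let $\rho=1/\alpha-(1-b)/2$. By Proposition 1(b) and (7),
$$\int_{J_i}|\widehat F_N-F|\,dt\le K\min\{2^{-i(1-1/\alpha)},\sqrt\varepsilon\,2^{i\rho}\},\qquad i\ge1,\tag{9}$$
and the integrand vanishes where $S=0$. The two expressions in the minimum coincide when $2^{-i(1+b)}=\varepsilon$. Thus the sum over $i$ is $O(\sqrt\varepsilon)$ if $\rho<0$, and $O(\varepsilon^{(1-1/\alpha)/(1+b)})$ if $\rho>0$.

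Condition (E) implies (P) for every $\alpha$. This settles the case $b<1$, and the negative half-line for $b=1$. On the positive half-line with $b=1$, Proposition 1(b) bounds the integrand by $K\min\{e^{-Dt},\sqrt\varepsilon\}$, whose integral is $O(\sqrt\varepsilon\ln N)$. □

In the remaining case, summing (9) would lose a factor $\sqrt{\ln N}$. We recover it from Duhamel's martingale representation of the PLE, as used by Gill [6].

**Proposition 3.** Let (P) hold with $\alpha(1-b)=2$. For every Lipschitz function $h$, almost surely
$$\int h\,d(\widehat F_N-F)=O(\sqrt{\varepsilon_N\ln N}).$$

*Proof.* The integral equals $\int h'(\widehat S_N-S)\,dt$. Choose $u$ with $S(u)^{1+b}=m^{-1}\ln^2m$. Then $H(u)\ge am^{-1}\ln^2m$, so $u<t_N$ for large $N$.

By (8), the negative half-line contributes $O(\sqrt\varepsilon)$. Only $O(\ell_m)$ sets $J_i$ meeting $(u,\infty)$ satisfy $2^{-i(1+b)}\ge\varepsilon$. Since $\rho=0$, (9) shows that $(u,\infty)$ contributes $O(\ell_m\sqrt\varepsilon)$.

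The process $M_N(t)=U_N(t)-\int_{-\infty}^tH_N\,d\Lambda$ is a martingale in $t$, with jumps $1/N$ and $d\langle M_N\rangle=N^{-1}H_N\,d\Lambda$. On $(-\infty,u]$, direct differentiation gives $d(S_N/S)=-(w_N/S)\,dM_N$. With $A(s)=\int_{s\vee0}^uh'S\,dt$, it follows that
$$-\int_0^uh'(S_N-S)\,dt=\int_{-\infty}^u\frac AH\,dM_N+\int_{-\infty}^u\frac AH\Big(\frac{w_N}w-1\Big)dM_N.\tag{10}$$
For $t\ge0$,
$$\int_t^\infty S(y)\,dy\le\int_0^\infty\min\{S(t),Cy^{-\alpha}\}\,dy\le KS(t)^{1-1/\alpha}.$$
Here $1-1/\alpha=(1+b)/2$, so $|A|\le K\sqrt H$.

The first term in (10) is the sample mean of the centered function
$$g=\delta\,1[X\le u]\frac{A(X)}{H(X)}-\int_{-\infty}^{X\wedge u}\frac AH\,d\Lambda.$$
Using $H\,d\Lambda\le-dH$, we get $|g|\le KH(u)^{-1/2}\le K\sqrt m/\ln m$. Also
$$Eg^2=\int_{-\infty}^u\frac{A^2}H\,d\Lambda\le K\Lambda(u)\le K\ln m.$$
By Lemma 1, this term is $O(\sqrt{\varepsilon\ln m})$.

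In the second term, set the integrand to zero wherever either of the inequalities $0<H_N\le3H/2$ and $|w_N/w-1|\le K\sqrt{\varepsilon/H}$ fails. By Proposition 1(a), eventually this changes nothing. The new integrand is predictable and bounded by $K\sqrt\varepsilon/H$. The resulting martingale has jumps at most $K\sqrt\varepsilon/\ln^2m$, and predictable variation at most
$$\frac{K\varepsilon}N\int_{-\infty}^u\frac{d\Lambda}H\le\frac{K\varepsilon}{NH(u)}\le\frac{K\varepsilon}{\ln^2m}.$$
A martingale started at zero, with jumps bounded by $M$ and predictable variation bounded by $\sigma^2$, exceeds $K(\sigma\sqrt x+Mx)$ in absolute value with probability at most $2e^{-x}$ [14, Lemma 2.1]. Taking $x=2\ln N$ shows that the second term is almost surely $o(\sqrt\varepsilon)$. □

Bounded functions admit a better rate. Let $\mathcal B_\eta$ be the class of 1-Lipschitz functions with $|h|\le\eta$, and put
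$$D_N(\eta)=\sup_{h\in\mathcal B_\eta}\Big|\int h\,d(\widehat F_N-F)\Big|.$$
The partition into short intervals below follows the treatment of complete data by Giné and Zinn [8].

**Proposition 4.** Under (P), for each $\eta\in(0,1]$, almost surely $\limsup_N D_N(\eta)/q_N\le K\sqrt\eta$, where $K$ does not depend on $\eta$.

*Proof.* Choose $u$ with $S(u)=m^{-\gamma}$. Since $\gamma(1+b)<1$, we have $u<t_N$ for large $N$. Sums over $i$ will range over $1\le2^i\le m^\gamma$; the corresponding $J_i$ cover $(-\infty,u]$. Put
$$s_m=\sqrt\varepsilon\sum_i2^{-i(1-b)/2}.$$
If $b<1$, then $s_m=O(\sqrt\varepsilon)$. If $b\ge1$, then $s_m\le m^{-\gamma-\gamma/(2\alpha)+o(1)}$. In all cases $s_m+m^{-\gamma}=O(q_N)$.

Decompose
$$\int h\,d(\widehat F_N-F)=\int_{(u,\infty)}h\,d(\widehat F_N-F)+\int_{-\infty}^uh\Big(1-\frac w{w_N}\Big)dF_N+\int_{-\infty}^uhw\,d(U_N-U).$$
By Proposition 1(b), the first term is bounded by $K\eta m^{-\gamma}$, and $\widehat F_N$ gives $J_i$ mass at most $K2^{-i}$. By Proposition 1(a) and (7), the second term is therefore bounded by $K\eta s_m$.

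For the third term apply Lemma 1 to the functions $h(X)w(X)\delta\,1[X\le u]$. We may take $M=K\eta m^{\gamma b}$ and $\sigma^2=\eta^2\int_{-\infty}^uw\,dF$. Then $M\varepsilon+\sigma\sqrt\varepsilon\le K\eta(m^{-\gamma}+s_m)$.

It remains to bound $E\Sigma_m$. Let $\mu$ be the signed measure $w\,d(U_m-U)$, and let $I\subset(-\infty,u]$ be an interval of length at most $\eta$ with right endpoint $x$. Then
$$\int_Ih\,d\mu=h(x)\mu(I)-\int_Ih'(t)\,\mu(I\cap(-\infty,t])\,dt.$$
The measure under $\mu$ of each subinterval of $I$ has mean zero and variance at most $m^{-1}\int_Iw\,dF$. Consequently
$$E\sup_{h\in\mathcal B_\eta}\Big|\int_Ih\,d\mu\Big|\le2\eta\,m^{-1/2}\Big(\int_Iw\,dF\Big)^{1/2}.$$

For $i\ge1$, divide $J_i\cap(-\infty,u]$ into at most $K2^{i/\alpha}/\eta$ such intervals. Since $\int_{J_i}w\,dF\le K2^{-i(1-b)}$, the Cauchy–Schwarz inequality bounds their total contribution by
$$K\sqrt{\eta/m}\;2^{i\kappa},\qquad \kappa=\frac{1/\alpha+b-1}2=\frac1{2\gamma}-1.$$
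On the negative half-line $w$ is bounded. In the same way, $[-1,0)$ contributes at most $K\sqrt{\eta/m}$, and $[-2^{j+1},-2^j)$ contributes at most $K\sqrt{\eta/m}\,2^{j(1-\alpha)/2}$, which is summable over $j\ge0$. Hence
$$E\Sigma_m/m\le K\sqrt{\eta/m}\sum_i2^{i\kappa}\le K\sqrt\eta\,q_N.\qquad\square$$

For lower bounds we use a sequence of increasingly difficult tests. The necessity of an iterated logarithm in sequential problems goes back to Farrell [5]. The reduction to binary sequences is taken from Duchi and Haque [4], who bound the width of confidence sequences. We need an almost sure version. Put $n_j=\lceil e^{j^2}\rceil$, and let KL denote the Kullback–Leibler divergence.

**Lemma 2.** Let $P_\theta$ be laws depending measurably on a binary sequence $\theta=(\theta_j)_{j\ge j_0}$, where $j_0\ge2$. Suppose that
$$\mathrm{KL}(P_\theta,P_{\theta'})\le(\ln j)/n_j$$
whenever $\theta,\theta'$ agree before coordinate $j$. Let $\hat\theta_j\in\{0,1\}$ be a measurable function of $(\theta_l)_{l<j}$ and the first $n_j$ observations of an i.i.d. sample from $P_\theta$. Then there is a $\theta$ for which, almost surely, $\hat\theta_j\ne\theta_j$ infinitely often.

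*Proof.* Let the $\theta_j$ be independent fair bits, and let $\mathbb P$ be the joint law of $\theta$ and the data. Obtain $\theta^j$ from $\theta$ by setting the coordinates after $j$ to zero. Define $\mathbb Q_j$ by drawing the first $n_{j-1}$ observations from $P_{\theta^{j-1}}$ and the next $n_j-n_{j-1}$ from $P_{\theta^j}$. By Pinsker's inequality, the total variation distance between the two laws of $\theta$ and these observations is at most
$$\tau_j=\Big(\frac{n_{j-1}\ln j}{n_j}+\frac{n_j\ln(j+1)}{n_{j+1}}\Big)^{1/2},\qquad\text{and}\quad\sum_j\tau_j<\infty.$$

Let $\mathcal E_j=\{\hat\theta_j\ne\theta_j\}$. Fix $k>j_0$, and let $\mathcal A_j$ be the event that none of $\mathcal E_k,\dots,\mathcal E_{j-1}$ occurs. It is determined by the bits before $j$ and the first $n_{j-1}$ observations.

Conditionally on these variables, under $\mathbb Q_j$, the bit $\theta_j$ is fair and the two possible laws of the new data have divergence at most $\ln j$. By the Bretagnolle–Huber inequality [13, Lemma 2.6], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Therefore
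$$\mathbb P(\mathcal A_j\cap\mathcal E_j)\ge\frac{\mathbb P(\mathcal A_j)}{4j}-2\tau_j.$$
The events on the left are disjoint, so $\sum_j\mathbb P(\mathcal A_j)/j<\infty$. Since $\mathbb P(\mathcal A_j)$ is nonincreasing, it tends to zero. This holds for every $k$, and Fubini's theorem completes the proof. □

## 4. MAIN RESULTS

The assumptions on problem (1) are those of [16].

**A1.** $V$ is a compact metric space.

**A2.** $|\varphi(y,v)-\varphi(y',v)|\le L|y-y'|$ for all $y,y',v$.

**A3.** $\varphi$ is uniformly continuous on $\mathbb R\times V$.

Under (P) or (E) the expectations in (1) are finite. The functions $\phi_F$ and $\phi_{\widehat F_N}$ are continuous, so they attain their minima.

### 4.1. Precision of the optimal value

**Theorem 1.** Assume A1–A3, (C), and either (P) or (E). Then, with $r_N$ given by (2), almost surely
$$|\phi^*(\widehat F_N)-\phi^*(F)|\le\sup_{v\in V}|\phi_{\widehat F_N}(v)-\phi_F(v)|=O(r_N).$$

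*Proof.* As in [10], the supremum is at most $L\int|\widehat F_N-F|\,dt$. Thus Proposition 2 covers all cases except (P) with $\alpha(1-b)=2$.

In that case, A1–A3 provide finitely many points $v_l$ such that, for every $v$, one of the functions $(\varphi(\cdot,v)-\varphi(\cdot,v_l))/(2L)$ belongs to $\mathcal B_1$. The supremum is then at most
$$\max_l\Big|\int\varphi(\cdot,v_l)\,d(\widehat F_N-F)\Big|+2LD_N(1).$$
Apply Propositions 3 and 4, noting that $\gamma>1/2$ here. □

**Theorem 2.** Fix any case of (2) and its parameters $b$ and, where relevant, $\alpha$. Let $V=[-1,0]$ and $\varphi(y,v)=|y-v|$. There are $c>0$, a censoring distribution $G$, and a family $\{F_\theta\}$ satisfying (C) and the tail condition with common constants, with the following property. For every sequence of estimators $\hat\phi_N$ there is a $\theta$ such that, under $(F_\theta,G)$,
$$\limsup_{N\to\infty}\frac{|\hat\phi_N-\phi^*(F_\theta)|}{r_N}\ge c\quad\text{almost surely.}$$

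The estimators may use knowledge of $G$ and of the family. The $F_\theta$ also satisfy the density bounds of [16].

*Proof.* Let $\zeta(x)=(1/2-|x|)_+$. For a sequence $p=(p_i)_{i\ge1}$ with $0\le p_i\le e^{-i}/4$, define $Y^0,Z^0\ge0$ by
$$P(Y^0>x)=e^{-x}+\sum_ip_i\zeta(x-i),\qquad P(Z^0>x)=e^{-bx}.$$
Both the density and the survival function of $Y^0$ lie between $e^{-x}/2$ and $3e^{-x}/2$.

Set $Y=\Psi(Y^0)$ and $Z=\Psi(Z^0)$, where the strictly increasing function $\Psi$ is chosen as follows.

- Under (P), $\Psi(x)=e^{x/\alpha}$. The density of $Y$ is at most $\frac32\alpha y^{-\alpha-1}$.
- Under (E), $\Psi(x)=x$ for $x<1$ and $\Psi(x)=x+2^{\lfloor\log_2x\rfloor}$ for $x\ge1$. Since $\Psi(x)\le2x$, the density of $Y$ is at most $\frac32e^{-y/2}$.

In both cases $F,G$ are continuous and (C) holds with $a=(2/3)^b$. Since $Y\ge0$, the optimal value is
$$EY=\text{const}+\sum_ip_id_i,\qquad d_i=\int\zeta(x-i)\,d\Psi(x)>0.$$
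Under (P), $d_i\asymp e^{i/\alpha}$. Under (E), $d_i\asymp i$ when $i$ is a power of two.

The transformation $\Psi$ does not change divergences. Before transformation, the observation has density $e^{-bx}$ times the density of $Y^0$ on $\{\delta=1\}$, and $be^{-bx}P(Y^0>x)$ on $\{\delta=0\}$. Bounding KL by the $\chi^2$-divergence gives
$$\mathrm{KL}(P_p,P_{p'})\le K\|p-p'\|^2,\qquad \|p\|^2=\sum_ip_i^2e^{(1-b)i}.\tag{11}$$

For large $n$ define $p^{(n)}$ by the following table, all other coordinates being zero.

| Case | Nonzero coordinates of $p^{(n)}$ |
|---|---|
| $r_n=\sqrt{\varepsilon_n}$ | $p_1=\sqrt{\varepsilon_n}$ |
| (E), $b=1$ | $p_i=\sqrt{\varepsilon_n}$ for the power of two $i\in(\frac18\ln n,\frac14\ln n]$ |
| (P), $\alpha(1-b)=2$ | $p_i=\sqrt{\varepsilon_n/\ln n}\;e^{-i/\alpha}$ for $1\le i\le\frac14\ln n$ |
| (P), $\alpha(1-b)<2$ | $p_i=e^{-i}$ for $i=\lceil\ln(1/\varepsilon_n)/(1+b)\rceil$ |

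In each row, substitution gives
$$\|p^{(n)}\|^2\le K\varepsilon_n,\qquad \sum_ip_i^{(n)}d_i\asymp r_n.$$

Let $F_\theta$ correspond to $p=c_0\sum_{j\ge j_0}\theta_jp^{(n_j)}$, with $j_0$ large and $c_0$ small. This sequence satisfies $p_i\le e^{-i}/4$. Indeed, in the first three rows $\sup_ie^ip_i^{(n)}\le K\sqrt{\varepsilon_n}\,n^{1/4}$, which is summable along $n_j$. In the last row the supports are disjoint.

Suppose that $\theta,\theta'$ first differ at coordinate $j$. By (11), for small $c_0$,
$$\mathrm{KL}(P_\theta,P_{\theta'})\le Kc_0^2\Big(\sum_{l\ge j}\sqrt{\varepsilon_{n_l}}\Big)^2\le\frac{\ln j}{n_j}.$$
Also $\sum_{l>j}r_{n_l}=o(r_{n_j})$. Hence, for large $j_0$, we have $|\phi^*(F_\theta)-\phi^*(F_{\theta'})|\ge2c\,r_{n_j}$.

Given the bits before $j$, the possible optimal values thus form two sets, indexed by $\theta_j$, at distance at least $2c\,r_{n_j}$. Let $\hat\theta_j$ select the set closer to $\hat\phi_{n_j}$. A wrong selection implies an error of at least $c\,r_{n_j}$. Lemma 2 finishes the proof. □

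### 4.2. Precision of the optimal solution

Denote the excess cost of a decision by $\mathcal R_F(v)=\phi_F(v)-\phi^*(F)$. It depends only on differences of costs, and A3 makes these differences bounded for nearby decisions. This is why it can converge faster than the optimal value.

**Theorem 3.** Under the assumptions of Theorem 1, let $v_N^*$ be any minimizer of $\phi_{\widehat F_N}$. Almost surely, the distance from $v_N^*$ to $\arg\min\phi_F$ tends to zero and $\mathcal R_F(v_N^*)=O(r_N)$. Under (P), with $q_N$ given by (3),
$$\mathcal R_F(v_N^*)=o(q_N)\quad\text{almost surely.}$$

*Proof.* We have $\mathcal R_F(v_N^*)\le2\sup_v|\phi_{\widehat F_N}(v)-\phi_F(v)|=O(r_N)$. The convergence of the distance follows from compactness of $V$ and continuity of $\phi_F$.

Fix $\eta\in(0,1]$. By A2 and A3, eventually there is a minimizer $v'_N$ of $\phi_F$ such that
$$h_N=\frac{\varphi(\cdot,v_N^*)-\varphi(\cdot,v_N')}{2L}\in\mathcal B_\eta.$$
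Optimality of $v_N^*$ gives $\int h_N\,d\widehat F_N\le0$. Therefore
$$\mathcal R_F(v_N^*)=2L\int h_N\,dF\le2LD_N(\eta).$$
Apply Proposition 4 and let $\eta\to0$ along a sequence. □

**Theorem 4.** Let $\alpha>1$ and $b>0$. A decision rule means any sequence of measurable functions $v_N\in V$ of the first $N$ observations.

(a) For every positive sequence $\xi_N\to0$ there are a problem satisfying A1–A3 and a distribution $G$ with the following property. For every decision rule there is an $F$ satisfying (C) and (P) such that, almost surely,
$$\frac{\mathcal R_F(v_N)}{\xi_NN^{-\gamma}}\to\infty.$$

(b) There is a problem satisfying A1–A3 with the following property. For every decision rule there is an $F$ with a bounded density on $[0,1]$ such that, even without censoring, $\limsup_N N^\beta\mathcal R_F(v_N)=\infty$ almost surely for every $\beta>1/2$.

*Proof.* Both parts use a hypercube construction of Assouad's type [13]. Take countably many disjoint bounded intervals $I$, called cells, with only finitely many longer than any given positive number. If $I$ has left endpoint $x_I$, put $\psi_I(y)=\sin(2\pi(y-x_I)/|I|)\,1[y\in I]$.

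Let $V$ be the compact metrizable space of all sign sequences $(v_I)$, and let
$$\varphi(y,v)=\frac1{2\pi}\sum_Iv_I|I|\psi_I(y).$$
A2 holds with $L=1$. A3 holds because changing $v_I$ changes the cost by at most $|I|/\pi$, and only on $I$.

Let $f_0$ be a density equal to a constant $f_I$ on each cell. If $F$ has density $f_0(1+\sum_Is_I\psi_I)$ with $|s_I|\le1/2$, integration gives
$$\mathcal R_F(v)=\frac1{2\pi}\sum_{I:\,v_Is_I>0}|s_I|f_I|I|^2.\tag{12}$$

(a) Let $f_0=(1-2^{-\alpha})2^{-i(\alpha+1)}$ on $B_i=[2^i,2^{i+1})$, $i\ge0$. Its survival function $S_0$ satisfies $S_0(2^i)=2^{-i\alpha}$. Set $\overline G=S_0^b$. Divide $B_i$ into cells of length $l_i$, where the $1/l_i$ are positive integers and $l_i\to0$. Let the $s_I$ be independent and uniform on $\{-1/2,1/2\}$. Every resulting $F$ satisfies (C) and (P).

At the endpoints of cells $S=S_0$. The likelihood of an observation therefore depends only on the sign $s_I$ of the cell containing it. Given the data, the signs of the empty cells remain independent and uniform.

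Let $i=i(N)$ be the least integer with $N2^{-i\alpha(1+b)}\le2^i/8$, so that $2^i\asymp N^{\gamma/\alpha}$. The expected number of observations in $B_i$ is at most $2^i/8$, and $B_i$ has at least $2^i$ cells. By Chernoff's bound, at least half of its cells are empty, except with probability $e^{-c2^i}$. By Hoeffding's inequality, $v_N$ has the same sign as $s_I$ in at least a quarter of these, except with probability $e^{-c2^i}$.

These probabilities are summable in $N$. Thus (12) gives, eventually,
$$\mathcal R_F(v_N)\ge c\,\frac{2^i}{l_i}\,2^{-i(\alpha+1)}l_i^2\ge c\,l_{i(N)}N^{-\gamma}.$$
Choose $l_i\to0$ so slowly that $l_{i(N)}/\xi_N\to\infty$. By Fubini's theorem, the conclusion holds for some fixed choice of the signs.

(b) Let $f_0=1$ on $[0,1]$, and take the cells $I_j=[2^{-j},2^{1-j})$, $j\ge2$, with $s_{I_j}=(2\theta_j-1)/(4\sqrt{n_j})$. If $\theta,\theta'$ agree before $j$, their $\chi^2$-divergence is at most $1/(2n_j)$. Hence Lemma 2 applies.

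Define $\hat\theta_j$ by letting $1-2\hat\theta_j$ be the $I_j$-coordinate of $v_{n_j}$. Whenever $\hat\theta_j\ne\theta_j$, formula (12) gives
$$\mathcal R_F(v_{n_j})\ge c\,4^{-j}n_j^{-1/2}=n_j^{-1/2-o(1)}.\qquad\square$$

The models in (b) satisfy all our conditions when $Z$ is uniform on $[1,2]$. Thus the best exponent for the excess cost is $\min\{1/2,\gamma\}$ under (P), and $1/2$ under (E).

## 5. EXAMPLE

Let $S(t)=t^{-\alpha}$ and $\overline G(t)=t^{-\alpha b}$ for $t\ge1$, with $\alpha>1$ and $\alpha(1-b)<2$. Take the cost of Theorem 2, so that the optimal value is the mean. Let $\widetilde F_N$ be the usual version of the PLE, which places the remaining mass at the largest observation $X_{(N)}$. Then
$$\phi^*(\widetilde F_N)-\phi^*(\widehat F_N)=\int_{T_N}^{X_{(N)}}S_N(t)\,dt.\tag{13}$$

Put $\lambda=\alpha(1+b)$. By Proposition 1(a), eventually $T_N\le K\varepsilon^{-1/\lambda}$, and at most $K\ell_N$ observations exceed $t_N$. Since $\prod_{k=2}^n(1-1/k)=1/n$, for $t_N\le t<X_{(N)}$ we have
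$$S_N(t)\ge\frac{S_N(t_N)}{K\ell_N}\ge\frac{c\,\varepsilon^{1/(1+b)}}{\ell_N}.$$
By the second Borel–Cantelli lemma, $X_{(N)}\ge(N\ln N)^{1/\lambda}$ infinitely often. At those sample sizes, (13) is at least $c\,r_N(\ln N)^{1/\lambda}/\ell_N$. Together with Theorem 1, this shows that almost surely
$$\limsup_{N\to\infty}\frac{|\phi^*(\widetilde F_N)-\phi^*(F)|}{r_N}=\infty.$$
The usual PLE therefore does not attain the optimal rate in this model.

Table 1 illustrates the size of the improvement.

| Tails and censoring | Value, [16] | Value, Theorems 1–2 | Excess cost, Theorems 3–4 |
|---|---|---|---|
| exponential, $b=1$ | 1/3 | 1/2 | 1/2 |
| $\alpha=3,\ b=1/2$ | 4/15 | 4/9 | 1/2 |
| $\alpha=2,\ b=1$ | 1/6 | 1/4 | 2/5 |

**Tab. 1.** Suprema of the guaranteed exponents of almost sure convergence.

## 6. CONCLUSION

Under A1–A3, (C), and either tail condition, the stopped PLE attains the best worst-case almost sure rate for the optimal value, up to a constant factor. The same estimate gives decisions whose excess cost has the optimal exponent. Under (P) with $\alpha(1-b)<2$, that exponent is strictly larger than the exponent for the value.

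We have not identified the sharp constants. Nor do we claim that the logarithmic factors in the excess cost are optimal under (E), or under (P) with $\gamma\ge1/2$.
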